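# A two-parameter fourth-order family with an almost everywhere convergent member for every polynomial with simple roots

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We construct a two-parameter family of rational iterations that uses three evaluations per step and has order at least four for all values of its parameters $a,b$. Let $f$ be any complex polynomial of degree at least two with simple roots, and let $|a|$ be sufficiently large, depending on $f$. We prove that the complex values of $b$ for which the iteration converges to a root from almost every complex starting point have density one at $b=0$. In contrast, we give a polynomial of degree seven on which every member of Ahmad's two-parameter fourth-order family fails on an open set of starting points. No bound on the number of steps is claimed.

**Keywords—** *Polynomial equations, Multipoint methods, General convergence, Lattès maps*

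## 1. INTRODUCTION

Let $\alpha$ be a simple root of $f(x)=0$, and write $u=f(x)/f'(x)$. Newton's step $x\mapsto x-u$ has order two. Kou, Li and Wang [7] obtained the third-order step

$$z=x-\frac{f(x+u)-f(x)}{f'(x)}.\tag{1}$$

Ahmad [1] added a correction with two free parameters and obtained the fourth-order family

$$x\mapsto z-\frac{f(z)}{f'(x)-(6ax+2b)\delta+3a\delta^2},\qquad \delta=\frac{f(x-u)-f(x)}{f'(x)}.\tag{2}$$

This formula takes five evaluations. Three suffice for order four, as in Ostrowski's method [12],

$$x\mapsto x-u\,\frac{1-t}{1-2t},\qquad t=\frac{f(x-u)}{f(x)}.\tag{3}$$

No higher order is possible with three evaluations, by the Kung–Traub bound [8], proved in general by Colbrook [3].

We ask what two free parameters can do for global convergence. Call an iteration *convergent for* a polynomial $f$ if almost every starting point in $\mathbb C$ is attracted to a root of $f$. McMullen [9] proved that, in each degree at least four, no iteration depending rationally on $x$ and the coefficients is convergent for an open dense set of polynomials. Shub and Smale [14] avoided this obstruction by using complex conjugation and the whole polynomial at each step. Hubbard, Schleicher and Sutherland [6] constructed good starting points for Newton's method. The closest earlier approach is the damped step $x-hu$ with small $h$, studied by Flexor and Sentenac [5]. There too the parameter may be chosen after the polynomial, but the convergence is only linear.

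This paper gives a single formula, independent of the degree, with three evaluations and order four, which has convergent members for every polynomial with simple roots. A large $a$ and a small random $b$ succeed with probability close to one. We also show that no choice of parameters makes (2) convergent for a certain polynomial of degree seven.

The proof uses the rescaling of critical orbits of Tan Lei [15], and estimates of area in parameter space in the spirit of Rees [13] and Aspenberg [2]. In [2] the unperturbed map already has attracting basins. Our rescaled limit map has none, and the neighborhoods that trap orbits shrink to a point.

## 2. ITERATIVE METHODS

With $t$ as in (3), we start from

$$K(x)=x-u(1+t+2t^2).\tag{4}$$

We combine it with a map that requires no evaluation of $f$:

$$\Lambda(x)=-a+X\,\frac{3-6bX^4-b^2X^8}{1+6bX^4-3b^2X^8},\qquad X=x+a.\tag{5}$$

Fix an integer $m\ge45$. The new family is

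$$x_{n+1}=T(x_n),\qquad T=\frac{K+w\Lambda}{1+w},\qquad w=af^{\,m}.\tag{6}$$

It uses only $f(x)$, $f'(x)$ and $f(x-u)$. Near a root it behaves like $K$. Where $|w|$ is large it behaves like $\Lambda$.

For $a=0$, we recover (4).

For $b=0$, we obtain

$$T_0=\ell+\frac{K-\ell}{1+w},\qquad \ell(x)=3x+2a.\tag{7}$$

We shall see that, for large $|a|$, almost every orbit of (7) tends to a root or to infinity.

For $b\ne0$, the map $\Lambda$ is conjugate to the Lattès map

$$L(z)=z\,\frac{3-6z^4-z^8}{1+6z^4-3z^8}.\tag{8}$$

Its purpose is to bring the escaping orbits back.

## 3. CONVERGENCE ANALYSIS

**Theorem 1:** If $f$ is sufficiently smooth near a simple root $\alpha$, then (6) has order at least four at $\alpha$, for all $a,b$.

**Proof:** Put $e=x-\alpha$. Since $u,t=O(e)$, the maps (3) and (4) differ by $O(ut^3)=O(e^4)$. Hence $K-\alpha=O(e^4)$. The poles of $\Lambda$ are simple, so $T-K=w(\Lambda-K)/(1+w)=O(e^{m-1})$. ∎

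**Theorem 2:** Let $f$ be a complex polynomial of degree $d\ge2$ with simple roots. There is $a_0=a_0(f)$ such that, for every $a$ with $|a|\ge a_0$,

$$\lim_{r\to0}\frac{\operatorname{area}\{b\in\mathbb C:\ |b|<r,\ \text{(6) is convergent for }f\}}{\pi r^2}=1.$$

The proof uses only that $K$ is rational, that $K(\alpha)=\alpha$ and $K'(\alpha)=0$ at each root, and that $K(x)=O(|x|)$ at infinity. For (4), the last property follows from $u\sim x/d$ and $t\to(1-1/d)^d$.

We need one standard fact. It follows from the classification of Fatou components [11] and from [10, Theorem 3.9].

**(F)** Let $\mathcal A$ be a nonempty set of attracting fixed points of a rational map of degree at least two. If each critical orbit either converges to a point of $\mathcal A$ or lands on a repelling cycle, then almost every orbit converges to a point of $\mathcal A$.

Our task is therefore to control the critical orbits.

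### 3.1 The case $b=0$

**Lemma 1:** For large $|a|$, every critical point of $T_0$ is of one of the following types:

1. it is attracted to a root;
2. it is a multiple pole of $K$;
3. its orbit tends to $\infty$ without landing there.

Consequently almost every orbit of $T_0$ tends to a root or to $\infty$.

**Proof:** For large $|a|$, the zeros of $1+w$ are simple and close to the roots of $f$, and $K\ne\ell$ there. They are simple poles of $T_0$. The other finite poles are those of $K$, with the same orders. Also $T_0\sim3x$ at infinity.

By (7), $|T_0(x)+a|\ge2|x+a|$ whenever $|x+a|\ge2|a|$, and this region contains no finite pole. Thus a critical point with value $2a+o(|a|)$ is of type 3.

Suppose the lemma fails along a sequence $a\to\infty$, at critical points $x$ tending to $x_*\in\widehat{\mathbb C}$. These points are not poles, so $T_0'(x)=0$, that is,

$$(K'+3w)(1+w)=(K-\ell)w'.\tag{9}$$

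If $x_*=\infty$, use $T_0-\ell=O(|x|^{1-md})$, which holds uniformly for $|a|\ge1$. Cauchy's estimate gives $T_0'(x)\to3$, a contradiction.

If $x_*$ is finite and not a root, then $|w|\asymp|a|$, and both $w'/(1+w)$ and $\ell/(1+w)$ are bounded. Equation (9) gives

$$\frac{K'+O(1)K}{1+w}=O(1).$$

Either $K$ is bounded near $x_*$, or $K'/K\to\infty$. In both cases $K/(1+w)\to0$. Hence $T_0(x)=2a+O(1)$, and $x$ is of type 3.

Finally let $x_*=\alpha$ be a root, and put $e=x-\alpha$. For a small fixed $c>0$, on the disc $|a|^2|e|^{m-1}\le c$ we have

$$|T_0(x)-\alpha|\le C|e|^2+C|a|^2|e|^m\le|e|/2.$$

Critical points in this disc are of type 1. For those outside it, the right side of (9) has modulus comparable to $|a|^2|e|^{m-1}>c$. Both $K'$ and $w$ are negligible compared with this quantity. Hence $|1+w|\to\infty$ and $T_0(x)=2a+o(|a|)$, so $x$ is of type 3.

Every case contradicts the choice of $x$. The last assertion follows from (F). ∎

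### 3.2 Rescaling

From now on $a$ is fixed as in Lemma 1. We use the coordinate $X=x+a$ and keep the same letters for the translated maps and roots. Write $b=\varepsilon^4$ and $q=md\ge90$. The method and its rescaled form are

$$T_\varepsilon(X)=\frac{K(X)+w(X)\,\varepsilon^{-1}L(\varepsilon X)}{1+w(X)},\qquad F_\varepsilon(z)=\varepsilon T_\varepsilon(z/\varepsilon).$$

As $\varepsilon\to0$, we have $T_\varepsilon\to T_0$ locally uniformly on $\mathbb C$ in the spherical metric. Every $T_\varepsilon$ fixes the roots. Hence any compact subset of the root basins of $T_0$ lies in the root basins of $T_\varepsilon$ for small $\varepsilon$.

Since $K(X)=O(|X|)$ and $w$ has degree $q$, there is a constant $R$ such that

$$F_\varepsilon(z)=L(z)(1+O(\theta))+O(|z|\theta),\qquad \theta=|\varepsilon/z|^q,\quad |z|\ge R|\varepsilon|.\tag{10}$$

We recall the classical properties of the lemniscatic sine $\operatorname{sl}$; see [4, Chapter 15]. Put $\omega=\int_0^1(1-y^4)^{-1/2}dy$. The function $\operatorname{sl}$ is odd and elliptic of order two, with $\operatorname{sl}'(0)=1$ and critical values $\pm1,\pm i$. Its zeros form the lattice $\Gamma=2\omega\mathbb Z[i]$, and

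$$\operatorname{sl}(\zeta+\gamma)=\pm\operatorname{sl}\zeta\quad(\gamma\in\Gamma),\qquad \operatorname{sl}(3\zeta)=L(\operatorname{sl}\zeta).$$

It maps the interior of the square $Q$ with vertices $\pm\omega,\pm i\omega$ conformally onto the unit disc. We write $\operatorname{sl}^{-1}$ for this inverse branch. Let $\|\cdot\|$ be the norm whose closed unit ball is $B=Q/3$, and put

$$B^*=\{\|\zeta\|<3/2\},\qquad W=\{1/3\le\|\zeta\|\le1\}.$$

Let $\varrho(z,z')$ be the least distance between preimages of $z$ and $z'$ under $\operatorname{sl}$. The deck transformations are isometries acting transitively on each fiber, so $\varrho$ is a metric. It is at most a constant times the square root of the spherical distance, and $L$ is $3$-Lipschitz for it. Outside any fixed neighborhood of $0$, (10) gives

$$\varrho(F_\varepsilon(z),L(z))=O(|\varepsilon|^{45}).\tag{11}$$

Near $0$ we iterate (10) in the coordinate $\zeta$. The relative errors form a geometric series. After enlarging $R$, we obtain, uniformly in $j$,

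$$\operatorname{sl}^{-1}F_\varepsilon^j(\operatorname{sl}\zeta)=3^j\zeta\,\bigl(1+O(|\varepsilon/\zeta|^q)\bigr)\quad\text{if }|\zeta|\ge R|\varepsilon|,\ \|3^j\zeta\|\le\tfrac32.\tag{12}$$

Let $\Omega$ be the open set of points whose $T_0$-orbits tend to $\infty$ without landing there. The Koenigs function $\kappa=\lim3^{-j}T_0^j$ is holomorphic on $\Omega$, has no zeros, and is not constant on any disc.

**Lemma 2:** Let $X_n,\varepsilon_n$ be holomorphic on a domain, with $\varepsilon_n$ nowhere zero, and let $j_n\to\infty$. Suppose that $X_n\to X$ and $3^{j_n}\varepsilon_n\to y$ locally uniformly, that $X$ takes values in $\Omega$, and that $\|y\,\kappa(X)\|\le1$. Then, locally uniformly,

$$F_{\varepsilon_n}^{j_n}(\varepsilon_nX_n)\to\operatorname{sl}(y\,\kappa(X)).$$

**Proof:** For a fixed large $k$,

$$\operatorname{sl}^{-1}F_{\varepsilon_n}^k(\varepsilon_nX_n)=\varepsilon_nT_0^k(X)(1+o(1)).$$

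Apply (12) to the remaining $j_n-k$ steps. Their relative error is $O(|T_0^k(X)|^{-q})$. Let $n\to\infty$ and then $k\to\infty$. ∎

### 3.3 The proportion of orbits that miss the roots

Fix $M>1$ and let $\eta>0$ be small. An *$\eta$-family* on a domain $U$ is a pair of holomorphic maps $\varepsilon:U\to\mathbb C$ and $Z:U\to\widehat{\mathbb C}$ with $\eta\le|\varepsilon|\le M\eta$. Its *bad set* $E$ consists of those $s$ for which the $F_{\varepsilon(s)}$-orbit of $Z(s)$ does not converge to a rescaled root $\varepsilon(s)\alpha$. This set is relatively closed.

For a univalent function $\Psi$, put $\mu_\Psi(S)=\operatorname{area}\Psi(S)$. Define

$$\beta(\eta)=\sup\frac{\mu_\Psi(E\cap B)}{\mu_\Psi(B)},$$

where the supremum runs over all $\eta$-families $(\varepsilon,\operatorname{sl})$ on $B^*$ and all univalent $\Psi:B^*\to\mathbb C$.

A *cell* of a family on $U$ is a set $\psi(B)$, where $\psi:B^*\to U$ is univalent and, for some $k$,

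$$F^k_{\varepsilon(\psi(\zeta))}\bigl(Z(\psi(\zeta))\bigr)=\operatorname{sl}\zeta\qquad(\zeta\in B^*).$$

Applying the definition of $\beta$ to $\varepsilon\circ\psi$ and $\Psi\circ\psi$ gives

$$\mu_\Psi(E\cap C)\le\beta(\eta)\,\mu_\Psi(C)\tag{13}$$

for every cell $C$ and every univalent $\Psi$ on $U$.

To find cells, tile the plane with the translates of $Q$ by $(1+i)\omega\mathbb Z[i]$. Color a tile black if its center is in $\Gamma$, and white otherwise. A *square of level $k$* is $3^{-k}$ times a tile, with the same color. It has nine children of level $k+1$. The central child and the four corner children keep its color.

A *return square* is the central child $S$ of a black square. If $S$ has level $k+1$, then $3^kS=B+\gamma$ for some $\gamma\in\Gamma$. With a suitable sign, the similarity $\sigma(\zeta)=3^{-k}(\gamma\pm\zeta)$ maps $B$ onto $S$ and satisfies

$$L^k\circ\operatorname{sl}\circ\,\sigma=\operatorname{sl}.$$

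Write $S^+=\sigma(\tfrac74B)$.

**Lemma 3:** Let $(\varepsilon_n,Z_n)$ be $\eta_n$-families on a bounded domain $U$, with $\eta_n\to0$. If $Z_n$ converges locally uniformly to a nonconstant map $Z$, then disjoint cells of the $n$th family cover $U$ up to area $o(1)$.

**Proof:** Multiplication by $3$ is ergodic on $\mathbb C/\Gamma$. So for almost every $\zeta$ there are infinitely many $k$ with

$$3^k\zeta\in B+\Gamma,\qquad 3^{k-1}\zeta\notin\tfrac13B+\Gamma.$$

For such $k$, the square $S$ of level $k+1$ containing $\zeta$ is a return square. Since $3\Gamma\subset\Gamma$, none of the squares $3^jS$ with $j<k$ meets $\Gamma$. Each point of $\Gamma$ is the center of a square of every level, so the sets $3^jS^+$ also miss $\Gamma$.

Outside a discrete set we can write locally $Z=\operatorname{sl}\circ\chi$, with $\chi$ conformal. By Vitali's theorem, finitely many disjoint sets $\chi^{-1}(S)$ cover $U$ up to arbitrarily small area, where each $S$ is as above and $\chi^{-1}$ is univalent near $S^+$.

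For each of them put $\psi=\chi^{-1}\circ\sigma$. By (11),

$$F^k_{\varepsilon_n\circ\psi}(Z_n\circ\psi)\to\operatorname{sl}\quad\text{uniformly on }\tfrac74B.$$

Rouché's theorem gives univalent maps $h_n\to\mathrm{id}$ on $B^*$ for which $\psi(h_n(B))$ is a cell. These cells are disjoint for large $n$, and their areas tend to those of the sets $\chi^{-1}(S)$. ∎

In the rescaled plane, a trapping neighborhood of a root has area of order $\eta^2$. We therefore need a covering with a smaller error than this.

**Lemma 4:** Let $N=\{1/15<\|\zeta\|<4/3\}$. Every $\eta$-family $(\varepsilon,\operatorname{sl})$ on $N$ has finitely many cells $C_i\subset\{1/12\le\|\zeta\|\le5/4\}$ such that

$$\int\Bigl|\mathbf 1_W-\sum_i\mathbf 1_{C_i}\Bigr|=o(\eta^2),$$

uniformly in the family.

**Proof:** The ring $W$ consists of eight squares of level two, none of which is a return square. Subdivide repeatedly, setting aside each return square when it appears. The numbers of remaining black and white squares evolve by the matrix

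$$\begin{pmatrix}4&4\\4&5\end{pmatrix}.$$

The area remaining at level $k$ is therefore $O(\lambda^k)$, where

$$\lambda=\frac{9+\sqrt{65}}{18}<0.948<3^{-1/21}.$$

Stop at a level $k_0$ with $3^{k_0}\asymp\eta^{-42}$. The remaining area is $o(\eta^2)$.

Let $S$ be a square of level $k+1$ that was set aside. For $j<k$, the square $3^jS$ is not contained in $\frac13B+\Gamma$. For $j=0$ this holds because $S\subset W$. For $j\ge1$, containment would make a proper ancestor of $S$ inside $W$ a return square.

Since $3^jS$ has level at least two, $3^jS^+$ has $\|\cdot\|$-distance at least $\frac13-\frac14=\frac1{12}$ from $\Gamma$. Also $S^+\subset\{1/12\le\|\zeta\|\le5/4\}$. Induction using (11) and the Lipschitz bound for $L$ now gives

$$\varrho\bigl(F^j_{\varepsilon(\zeta)}(\operatorname{sl}\zeta),\operatorname{sl}(3^j\zeta)\bigr)=O(3^j\eta^{45})=O(\eta^3)\qquad(\zeta\in S^+,\ j\le k).$$

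Hence $\operatorname{sl}^{-1}F^k_{\varepsilon\circ\sigma}(\operatorname{sl}\circ\,\sigma)=\mathrm{id}+O(\eta^3)$ on $\frac74B$. This map has a univalent right inverse $h=\mathrm{id}+O(\eta^3)$ on $B^*$. The cell $\sigma(h(B))$ differs from $S$ by a set of area $O(\eta^3)\operatorname{area}S$. Summing over $S$ proves the lemma. ∎

**Lemma 5:** For every fixed $M$, $\beta(\eta)\to0$ as $\eta\to0$.

**Proof:** Choose $\eta_n\to0$ along which $\beta_n=\beta(\eta_n)$ tends to $\beta_*=\limsup_{\eta\to0}\beta(\eta)$. Choose families $(\varepsilon_n,\operatorname{sl})$ and measures $\mu_n=\mu_{\Psi_n}$ with

$$\mu_n(B)=1,\qquad \mu_n(E_n\cap B)\ge\beta_n-\eta_n^3.$$

By Koebe's distortion theorem, the densities of $\mu_n$ lie between two positive constants on $\frac43B$.

Fix a large number $H$. The constants $C$ and $c_1$ below do not depend on it. Let $J$ be the largest integer with $3^{-J}\ge H\eta_n$. Divide $B$ into the rings $W_j=3^{-j}W$, for $0\le j\le J$, and the core $D_n=3^{-J-1}B$.

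*The rings.* Put $\theta_j=(3^j\eta_n)^q\le H^{-q}$. Apply (12) on $3^{-j}\{1/20<\|\zeta\|<3/2\}$. By Rouché's theorem, the map $\zeta\mapsto\operatorname{sl}^{-1}F^j_{\varepsilon_n(\zeta)}(\operatorname{sl}\zeta)$ has a univalent right inverse

$$g_j=3^{-j}(\mathrm{id}+O(\theta_j))\quad\text{on }N.$$

The family $(\varepsilon_n\circ g_j,\operatorname{sl})$ has bad set $g_j^{-1}(E_n)$. Apply Lemma 4 to this family, and (13) with $\Psi=\Psi_n\circ g_j$. The density of $\mu_\Psi$ on $W$ and on the cells is $O(9^{-j})$. Moreover, $g_j(W)$ differs from $W_j$ by area $O(9^{-j}\theta_j)$. Thus

$$\mu_n(E_n\cap W_j)\le\beta_n\mu_n(W_j)+9^{-j}o(\eta_n^2)+C\,9^{-j}\theta_j.$$

Summing over $j$,

$$\mu_n\bigl(E_n\cap(B\setminus D_n)\bigr)\le\beta_n\mu_n(B\setminus D_n)+CH^{2-q}\eta_n^2+o(\eta_n^2).\tag{14}$$

*The core.* Put $\zeta=\eta_n\xi$. The functions $\varepsilon_n/\eta_n$ are holomorphic and bounded on $B^*$. Along a subsequence, therefore, $\varepsilon_n(\eta_n\xi)/\eta_n$ tends locally uniformly to a constant $c$ with $1\le|c|\le M$. Consequently

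$$X_n(\xi):=\frac{\operatorname{sl}(\eta_n\xi)}{\varepsilon_n(\eta_n\xi)}\to\frac{\xi}{c}.$$

We may also assume that $3^{-J-1}/\eta_n\to r\in[H/3,H]$.

By Lemma 1, the square $rB$ is, up to a null set, the union of two disjoint open sets $V_1,V_2$. On $V_1$ the point $\xi/c$ is in a root basin of $T_0$, and on $V_2$ it is in $\Omega$.

Compact subsets of $V_1$ contain no bad points for large $n$. For large $H$, the set $V_1$ contains $c$ times a fixed disc about a root. Hence $\mu_n(\eta_nV_1)\ge c_1\eta_n^2$ with $c_1>0$.

On any disc compactly contained in $V_2$, apply Lemma 2 with $j_n=J-k$, for a fixed large $k$. The corresponding iterates converge to $\operatorname{sl}(y\,\kappa(\xi/c))$, where $y\ne0$ is a constant. This limit is nonconstant, so Lemma 3 applies. Finitely many disjoint such discs cover $V_2$ up to arbitrarily small area. Using (13), we obtain

$$\mu_n(E_n\cap D_n)\le\beta_n\bigl(\mu_n(D_n)-c_1\eta_n^2\bigr)+o(\eta_n^2).\tag{15}$$

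Adding (14) and (15) gives

$$\beta_n-\eta_n^3\le\beta_n-c_1\beta_n\eta_n^2+CH^{2-q}\eta_n^2+o(\eta_n^2).$$

Thus $c_1\beta_*\le CH^{2-q}$. Since $H$ is arbitrarily large, $\beta_*=0$. ∎

Lemmas 3 and 5, together with (13), have the following consequence.

**(G)** Under the hypotheses of Lemma 3, the areas of the bad sets tend to zero.

### 3.4 Proof of Theorem 2

For small $\varepsilon\ne0$, the critical points of $T_\varepsilon$ are given by finitely many Puiseux series $c(\varepsilon)$. We take their branches on a disc slit along a radius.

It is impossible that $c(\varepsilon)\to\infty$ while $\varepsilon c(\varepsilon)\to0$, because (10) and Cauchy's estimate would give $F_\varepsilon'(\varepsilon c(\varepsilon))\to3$. Two cases remain.

*Case 1: $c(\varepsilon)$ has a finite limit.* By Hurwitz's theorem, the limit $c_0$ is a critical point of $T_0$.

If $c_0$ is of type 1, then $c(\varepsilon)$ is attracted to a root for all small $\varepsilon$.

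If $c_0$ is of type 2, then $T_\varepsilon$ and $T_0$ have poles of the same order there. Hurwitz's theorem forces $c(\varepsilon)=c_0$. This point maps to $\infty$, which is a repelling fixed point because $T_\varepsilon(X)\sim X/3$.

If $c_0$ is of type 3, put $\varepsilon=3^{-n}s$, with $s$ in a slit annulus $\tau<|s|<3\tau$ and $\tau$ small. Lemma 2 gives

$$F_\varepsilon^n(\varepsilon c(\varepsilon))\to\operatorname{sl}(s\,\kappa(c_0)).$$

The limit is nonconstant. By (G), the proportion of the annulus on which this critical point is not attracted to a root tends to zero.

*Case 2: $\varepsilon c(\varepsilon)$ has a limit in $\widehat{\mathbb C}\setminus\{0\}$.* By (10), the limit is a critical point of $L$. The corresponding critical value $v(\varepsilon)$ of $F_\varepsilon$ therefore tends to some $p\in\{\pm1,\pm i\}$.

The point $p$ is fixed by $L^2$ with multiplier $81$. It continues to a fixed point $p(\varepsilon)$ of $F_\varepsilon^2$ with multiplier $81+O(|\varepsilon|^q)$. If $v(\varepsilon)\equiv p(\varepsilon)$, the critical orbit lands on a repelling cycle.

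Otherwise $v(\varepsilon)-p(\varepsilon)\sim A\varepsilon^\nu$, with $A\ne0$ and $\nu>0$. Put $M=81^{1/\nu}$ and $\varepsilon=M^{-n}s$, with $s$ in a slit annulus $\tau<|s|<M\tau$. The normalized inverse Koenigs coordinates of $F_\varepsilon^2$ at $p(\varepsilon)$ converge near $0$ to the corresponding map $\Phi$ for $L^2$. For small $\tau$ we obtain

$$F_\varepsilon^{2n}(v(\varepsilon))\to\Phi(As^\nu).$$

This limit is nonconstant, and (G) applies again.

For each branch, the annuli used above fill a punctured neighborhood of $\varepsilon=0$, up to a null set. There are finitely many branches. Hence, outside a set of density zero at $\varepsilon=0$, every critical orbit converges to a root or lands on a repelling cycle. By (F), the method is then convergent for $f$.

Finally, $\varepsilon\mapsto b=\varepsilon^4$ has uniformly bounded distortion on the annuli $r<|\varepsilon|<2r$. The exceptional set therefore has density zero at $b=0$ as well. ∎

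By McMullen's theorem, no single pair $(a,b)$ works for all polynomials. One pair can, however, work for all but an arbitrarily small proportion of them.

**Corollary:** Let a Borel probability measure be given on the polynomials of degree at least two with simple roots. The degrees need not be bounded. For every $\tau>0$ there is a fixed pair $(a,b)$ such that (6) is convergent for $f$ with probability greater than $1-\tau$.

**Proof:** Convergence of an orbit to a root is a Borel condition, so the events below are measurable. For a sufficiently large integer $a$, the density statement of Theorem 2 holds with probability greater than $1-\tau/2$. Choose $b$ uniformly from $|b|<r$. By dominated convergence, the joint probability of success exceeds $1-\tau$ for small $r$. Fubini's theorem gives a suitable fixed $b$. ∎

## 4. NUMERICAL EXAMPLE

The following example, computed in exact arithmetic, separates the families (2) and (6). Let

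$$f(x)=1+x+x^2+\frac{x^3(x^2-1)(13x^2+117x+212)}{144}.\tag{16}$$

Its roots are simple, since $144f$ keeps its degree modulo $7$ and is coprime there to its derivative. Theorem 2 therefore applies to it.

**Theorem 3:** For the polynomial (16) and every $(a,b)\in\mathbb C^2$, the point $0$ is a superattracting fixed point of (2), although $f(0)=1$.

**Proof:** Direct substitution gives $f'(0)=1$, $f''(0)=2$ and

$$f(1)=3,\quad f(-1)=1,\quad f'(-1)=\tfrac12,\quad f(-2)=-2,\quad f'(-2)=\tfrac13.$$

Let $D=f'-(6ax+2b)\delta+3a\delta^2$. The chain rule gives Table 1.

**Table 1: The quantities in (2) at $x=0$**

| | $u$ | $x+u$ | $x-u$ | $\delta$ | $D$ | $z$ | $f(z)$ |
|---|---|---|---|---|---|---|---|
| Value | 1 | 1 | −1 | 0 | 1 | −2 | −2 |
| Derivative | −1 | 0 | 2 | 0 | 2 | 6 | 2 |

No entry depends on $a$ or $b$. The map $z-f(z)/D$ has value $-2+2=0$ and derivative $6-2-4=0$ at $x=0$. ∎

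Thus every member of (2) converges to a non-root from an open set of starting points.

## 5. CONCLUSION

The parameters of (2) cannot prevent failure on the polynomial (16). The family (6) has the same number of parameters, retains order four with three evaluations, and contains convergent members for every polynomial with simple roots. In degree at least two, for each sufficiently large $|a|$, these members have density one at $b=0$.

The result concerns almost every complex starting point and makes no assertion about the real line. The parameter thresholds depend on the polynomial, and an orbit may wander for a long time before fourth-order convergence begins. We do not know whether one parameter suffices, or whether a family with the same properties can admit a useful bound on the number of steps.
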